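# A sharp eigengap bound at global minimizers of zero-norm regularized quadratic optimization on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the constant in the KL inequality of exponent 1/2 for minimizing $x^{\mathbb T}Ax+\nu\|x\|_0$ over the unit sphere. We show that the zero-norm itself forces an eigengap. At every global minimizer with $m\ge2$ nonzero entries, the two smallest eigenvalues of the selected principal submatrix differ by at least $\max\{2\nu,\,c_*(\nu m)^{3/2}\Delta^{-1/2}\}$. Here $\Delta$ bounds the spread of its spectrum, and $c_*\approx0.676$ is given by an elliptic integral. Both constants are best possible, and the bound is attained up to an absolute factor whenever $\nu m\le\Delta$. This yields explicit KL constants at such minimizers with no spectral assumption. We then add a rank-two pruning step to the proximal gradient method (PGM). The resulting method converges to a critical point from every starting point, eventually at an explicit linear rate. For $\nu\le\|A\|$ and a fixed step parameter, it produces a step of length at most $\epsilon$ within $O((\|A\|/\nu)^2\log(1/\epsilon))$ iterations, whereas the unmodified PGM may need order $1/\epsilon$.

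**Keywords:** eigengap; KL constant; zero-norm; sphere constraint; PGM

## 1 Introduction

Let $A$ be a real symmetric $p\times p$ matrix, let $\nu>0$, and let $\mathcal S$ be the unit sphere of $\mathbb R^p$. We consider the problem

$$\min_{x\in\mathbb R^p}\Big\{\Phi_\nu(x):=x^{\mathbb T}Ax+\nu\|x\|_0+\delta_{\mathcal S}(x)\Big\},\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$ and $\delta_{\mathcal S}$ is the indicator function of $\mathcal S$. When $-A$ is a covariance matrix, (1) is the penalized form of sparse principal component analysis (PCA) [4, 6].

Wu, Pan and Bi [14] proved that $\Phi_\nu$ has the Kurdyka-Łojasiewicz (KL) property of exponent 1/2, and deduced that the PGM converges linearly. KL exponents are also known for wider classes of zero-norm composite functions [15], for quadratics under orthogonality constraints [8], and for piecewise linear-quadratic functions on the sphere [3]; see [7] for calculus rules. An exponent, however, does not determine the linear rate. The KL constant in [14] depends on differences between eigenvalues of $A_{JJ}$, where $J$ is the support of the reference point, and no lower bound on these differences is given. Explicit rates for related sparse PCA methods assume an eigengap [16] or a nondegenerate Hessian [13]. For $\nu=0$ such a dependence is unavoidable, because the PGM is then a shifted power method. For $\nu>0$ the set $J$ is chosen by the problem, which suggests a question: *can the zero-norm select a submatrix whose two smallest eigenvalues nearly coincide?*

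Our main result answers this question sharply for global minimizers. If $m=|J|\ge2$ and the spectrum of $A_{JJ}$ lies in an interval of length $\Delta$, then

$$\lambda_2(A_{JJ})-\lambda_1(A_{JJ})\ \ge\ \Gamma(m,\Delta):=\max\Big\{2\nu,\ c_*\frac{(\nu m)^{3/2}}{\sqrt\Delta}\Big\},\tag{2}$$

where

$$c_*:=\frac{2}{3\min_{\omega\in[1/2,1]}F(\omega)},\qquad F(\omega):=\int_0^{\pi/2}\frac{\cos^2\theta\,d\theta}{\sqrt{\omega\cos^2\theta+(1-\omega)\sin^2\theta}}.\tag{3}$$

We have $c_*>2/3$, and numerically $c_*\approx0.676$. Neither $2$ nor $c_*$ can be increased. A gap of $\nu$ follows at once from Cauchy interlacing, but we know of no earlier bound that grows with $m$. This growth matters for large supports, since $\nu m\le\Delta$ always holds at such a minimizer. When $\nu m$ is a fixed fraction of $\Delta$, interlacing gives a gap of order $\Delta/m$, while (2) gives one of order $\Delta$.

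Section 3 proves (2) and its sharpness, and derives explicit KL constants. The bound can fail at local minimizers, where the PGM can be arbitrarily slow. Section 4 removes this obstacle with a pruning step that enforces (2) on a rank-two model. The resulting rate and iteration bound involve neither eigengaps nor the dimension $p$.

## 2 Notations and preliminaries

We write $\mathbb S^m$ for the real symmetric $m\times m$ matrices, $\mathcal S^m$ for the unit sphere of $\mathbb R^m$, $[m]=\{1,\dots,m\}$, $t_+=\max(0,t)$, and $\mathbf 1$ for the vector of ones. The eigenvalues of $H\in\mathbb S^m$ are $\lambda_1(H)\le\dots\le\lambda_m(H)$, its spectral norm is $\|H\|$, and $H_{TT}$ is its principal submatrix indexed by $T$. For $m\ge2$, set

$$\mathrm{gap}(H):=\lambda_2(H)-\lambda_1(H),\qquad \mathrm{spr}(H):=\lambda_m(H)-\lambda_1(H).$$

The closed ball with center $\overline x$ and radius $\delta$ is $\mathbb B(\overline x,\delta)$.

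### 2.1 Subdifferential of $\Phi_\nu$

Let $\partial$ denote the limiting subdifferential. By [14, equations (10) and (19)], every $x\in\mathcal S$ with $J=\mathrm{supp}(x)$ satisfies

$$\mathrm{dist}(0,\partial\Phi_\nu(x))=2\big\|A_{JJ}x_J-(x^{\mathbb T}Ax)x_J\big\|.\tag{4}$$

Thus $x$ is a critical point exactly when $x_J$ is an eigenvector of $A_{JJ}$.

### 2.2 Stable matrices

**Definition 2.1** *A matrix $H\in\mathbb S^m$ is called $\nu$-stable if*

$$\lambda_1(H_{TT})\ge\lambda_1(H)+\nu(m-|T|)\quad\text{for all nonempty }T\subseteq[m].$$

Adding a multiple of the identity preserves $\nu$-stability. The next lemma shows that the $\nu$-stable matrices are exactly the submatrices that (1) can select.

**Lemma 2.1** *(i) If $\overline x$ is a global minimizer of (1) with support $J$, then $A_{JJ}$ is $\nu$-stable and $\overline x_J$ is an eigenvector for $\lambda_1(A_{JJ})$.*

*(ii) If $A$ is $\nu$-stable, then every unit eigenvector for $\lambda_1(A)$ has full support and is a global minimizer of (1).*

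**Proof:** The optimal value of (1) is $\min_{T\ne\emptyset}\{\lambda_1(A_{TT})+\nu|T|\}$. In (i), $\Phi_\nu(\overline x)\ge\lambda_1(A_{JJ})+\nu|J|$, so equality holds and $J$ attains this minimum. Both claims follow. In (ii), an eigenvector with support $T\ne[p]$ would give $\lambda_1(A_{TT})=\lambda_1(A)$, contrary to stability. Its objective value is therefore $\lambda_1(A)+\nu p$, which is optimal by stability. □

## 3 Eigengap and KL constant of $\Phi_\nu$

We begin with the effect of deleting one index. The tool is the classical relation between principal submatrices and the derivative of the characteristic polynomial; see [2, 11] for related uses.

**Lemma 3.1** *If $H\in\mathbb S^m$ is $\nu$-stable and $m\ge2$, then $\lambda_j(H)-\lambda_1(H)\ge j\nu$ for $j=2,\dots,m$. In particular, $\mathrm{gap}(H)\ge2\nu$ and $\mathrm{spr}(H)\ge\nu m$.*

**Proof:** Write $\lambda_j=\lambda_j(H)$ and assume $\lambda_1=0$. Every principal submatrix of order $m-1$ has all its eigenvalues in $[\nu,\infty)$, so $\lambda_2\ge\nu$ by interlacing. The derivative of $f(t)=\det(tI-H)$ is the sum of the characteristic polynomials of these submatrices. For $t<\nu$ they all have sign $(-1)^{m-1}$, so $f'(t)\ne0$. Hence

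$$\frac{f'(t)}{f(t)}=\frac1t-\sum_{i=2}^m\frac1{\lambda_i-t}$$

is continuous and nonzero on $(0,\nu)$. It is positive near $0$, and so on the whole interval. Thus $(j-1)/(\lambda_j-t)<1/t$, that is, $\lambda_j>jt$. Letting $t\uparrow\nu$ gives the result. □

To delete many indices at once, we pass to a problem about vectors in the plane. The following lemma is a rank-two case of the reformulation of sparse PCA in [4].

**Lemma 3.2** *Let $\nu m\le1$ and $g\in[0,1]$. Let $a_1,\dots,a_m\in\mathbb R^2$ satisfy $\sum_ia_ia_i^{\mathbb T}=\mathrm{diag}(1,1-g)$, and let $G=[\langle a_i,a_j\rangle]\in\mathbb S^m$. Then $-G$ is $\nu$-stable if and only if*

$$\sum_{i=1}^m\big(\nu-\langle a_i,u\rangle^2\big)_+\le g\,u_2^2\qquad\forall u=(u_1,u_2)\in\mathcal S^2.\tag{5}$$

**Proof:** We have $\lambda_1(-G_{TT})=-\max_{u\in\mathcal S^2}\sum_{i\in T}\langle a_i,u\rangle^2$ and $\lambda_1(-G)=-1$. So stability means that

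$$\sum_{i\in T}\langle a_i,u\rangle^2+\nu(m-|T|)\le1$$

for all $u\in\mathcal S^2$ and all nonempty $T$. For $T=\emptyset$ this inequality holds by assumption. Since $\sum_{i=1}^m\langle a_i,u\rangle^2=1-gu_2^2$, it can be rewritten as $\sum_{i\notin T}(\nu-\langle a_i,u\rangle^2)\le gu_2^2$. Maximizing over $T$ gives (5). □

We now integrate (5) around the circle. The best constant comes from parametrizing the circle by Jacobi elliptic functions, whose required properties are proved in Appendix A.

**Theorem 3.1** *Let $m\ge2$ and let $H\in\mathbb S^m$ be $\nu$-stable with $\mathrm{spr}(H)\le\Delta$. Then $\mathrm{gap}(H)\ge\Gamma(m,\Delta)$. Consequently, (2) holds at every global minimizer of (1) with at least two nonzero entries.*

**Proof:** By Lemma 3.1, only the second term of $\Gamma$ needs a proof. After shifting $H$ and rescaling $(H,\nu,\Delta)$, we may assume $\lambda_1(H)=0$ and $\Delta=1$. Write $g=\lambda_2(H)$ and $\sigma=\nu m$. Lemma 3.1 gives $\sigma\le1$.

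Let $x,y$ be orthonormal eigenvectors of $H$ for the eigenvalues $0$ and $g$, and put $a_i=(x_i,\sqrt{1-g}\,y_i)$. Then $\sum_ia_ia_i^{\mathbb T}=\mathrm{diag}(1,1-g)$, and the Gram matrix is $G=xx^{\mathbb T}+(1-g)yy^{\mathbb T}$. We have $H\preceq I-G$, and both matrices have smallest eigenvalue $0$. So $I-G$ is $\nu$-stable, and (5) holds by Lemma 3.2.

Let $\omega_*\in(1/2,1)$ minimize $F$, as in Lemma 1 of Appendix A, and define $\beta\in(0,1)$ by $\omega_*=1/(1+\beta)$. Let $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ be the Jacobi functions with squared modulus $1-\beta$ and quarter period $K>\pi/2$. Set $\mathrm{sd}=\mathrm{sn}/\mathrm{dn}$ and

$$u(t):=(\mathrm{sn}\,t,\mathrm{cn}\,t)\in\mathcal S^2,\qquad h:=\sqrt{\sigma/(1+\beta)}<K.$$

The function $t\mapsto(\nu-\langle a_i,u(t)\rangle^2)_+$ is nonnegative and $2K$-periodic. Restricting it to the interval of length $2h$ that Lemma 2(i) of Appendix A provides for $a_i$, we get

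$$\int_0^{2K}\big(\nu-\langle a_i,u(t)\rangle^2\big)_+dt\ \ge\ 2\nu h-2\int_0^h\big(x_i^2\,\mathrm{sn}^2t+\beta(1-g)y_i^2\,\mathrm{sd}^2t\big)dt.$$

Summing over $i$ and using (5) and Lemma 2(ii) yields

$$\begin{aligned}g\int_0^{2K}\mathrm{cn}^2t\,dt&\ge2\sigma h-2\int_0^h(\mathrm{sn}^2t+\beta\,\mathrm{sd}^2t)\,dt\\&\ge2\sigma h-\frac23(1+\beta)h^3=\frac{4\sigma^{3/2}}{3\sqrt{1+\beta}}.\end{aligned}$$

The substitution $\mathrm{sn}\,t=\sin\theta$ gives

$$\int_0^{2K}\mathrm{cn}^2t\,dt=2\int_0^{\pi/2}\frac{\cos^2\theta\,d\theta}{\sqrt{\cos^2\theta+\beta\sin^2\theta}}=\frac{2F(\omega_*)}{\sqrt{1+\beta}}.$$

Therefore $g\ge2\sigma^{3/2}/(3F(\omega_*))=c_*\sigma^{3/2}$. □

The next theorem shows that this bound is sharp. By Lemma 2.1(ii), each of its matrices is an instance of (1) whose global minimizers include one with full support.

**Theorem 3.2** *(i) There is an absolute constant $C$ such that, whenever $m\ge2$ and $0<\nu m\le\Delta$, some $\nu$-stable $H\in\mathbb S^m$ has $\mathrm{spr}(H)\le\Delta$ and $\mathrm{gap}(H)\le C\,\Gamma(m,\Delta)$.*

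*(ii) Theorem 3.1 becomes false if either $2$ or $c_*$ in the definition of $\Gamma$ is replaced by a larger number.*

**Proof:** By scaling, take $\Delta=1$ and write $\sigma=\nu m$. The matrix $-\nu\mathbf 1\mathbf 1^{\mathbb T}$ is $\nu$-stable, because its principal submatrix on $T$ has smallest eigenvalue $-\nu|T|$. Its gap and spread both equal $\sigma$.

**(i)** Let $m_0,\sigma_0,C_0$ be given by Proposition 1 in Appendix B for $\zeta=2$. If $m\ge m_0$ and $\sigma\le\sigma_0$, that proposition supplies a matrix with gap at most $(2^7+C_0)\Gamma(m,1)$. Otherwise $\sigma\le\max\{m_0\nu,\sigma_0^{-1/2}\sigma^{3/2}\}$, and we take $H=-\nu\mathbf 1\mathbf 1^{\mathbb T}$.

**(ii)** For $m=2$, the matrix $-\nu\mathbf 1\mathbf 1^{\mathbb T}$ has gap $2\nu$. For $c_*$, fix any $\zeta>1$ and apply Proposition 1 with $\sigma=\sigma_0$ and $m\to\infty$. Then $\nu\to0$, so $\mathrm{gap}(H)/\sigma^{3/2}\to\zeta^7c_*$. As $\zeta>1$ is arbitrary, the claim follows. □

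We can now make the constant, the neighborhood and the level set in the KL inequality explicit.

**Proposition 3.1** *Let $\overline x$ be a global minimizer of (1) with $m=\|\overline x\|_0\ge2$, and let $\Delta\ge\mathrm{spr}(A)$. Then every $x\in\mathbb B(\overline x,\frac{\nu}{2\Delta})$ with $\Phi_\nu(\overline x)<\Phi_\nu(x)<\Phi_\nu(\overline x)+\frac\nu2$ satisfies*

$$\mathrm{dist}(0,\partial\Phi_\nu(x))\ge\sqrt{3\,\Gamma(m,\Delta)}\,\sqrt{\Phi_\nu(x)-\Phi_\nu(\overline x)}.$$

**Proof:** Let $J=\mathrm{supp}(\overline x)$, $H=A_{JJ}-\lambda_1(A_{JJ})I$ and $g=\mathrm{gap}(H)$. Interlacing gives $\mathrm{spr}(H)\le\Delta$, so $H\preceq\Delta(I-\overline x_J\overline x_J^{\mathbb T})$. Fix $i\in J$, and let $w$ be $\overline x_J$ with the entry $\overline x_i$ replaced by zero. By stability and $H\overline x_J=0$,

$$\nu(1-\overline x_i^2)\le w^{\mathbb T}Hw=\overline x_i^2H_{ii}\le\Delta\,\overline x_i^2(1-\overline x_i^2).$$

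Thus $|\overline x_i|\ge\sqrt{\nu/\Delta}>\nu/(2\Delta)$, and $\mathrm{supp}(x)\supseteq J$. Since $x,\overline x\in\mathcal S$, we may shift $A$ to have norm at most $\Delta/2$, which gives $|x^{\mathbb T}Ax-\overline x^{\mathbb T}A\overline x|\le\Delta\|x-\overline x\|\le\nu/2$. A support larger than $J$ would then force $\Phi_\nu(x)\ge\Phi_\nu(\overline x)+\nu/2$. Hence $\mathrm{supp}(x)=J$.

Now $d:=\Phi_\nu(x)-\Phi_\nu(\overline x)=x_J^{\mathbb T}Hx_J<\nu/2\le g/4$. From (4) and $H^2\succeq gH$,

$$\mathrm{dist}(0,\partial\Phi_\nu(x))^2=4\big(\|Hx_J\|^2-d^2\big)\ge4d(g-d)\ge3gd.$$

Theorem 3.1 completes the proof. □

**Remark 3.1** Take $x_J=\cos t\,\overline x_J+\sin t\,y$, where $y$ is a unit eigenvector of $H$ for $g$. Then $\mathrm{dist}(0,\partial\Phi_\nu(x))^2/d\to4g$ as $t\to0$. So no KL constant at $\overline x$ exceeds $2\sqrt g$. By Theorem 3.2(i), the constant in Proposition 3.1 is therefore worst-case optimal up to an absolute factor.

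## 4 A PGM with gap-free linear convergence

Let $A\ne0$ and fix $\gamma>1$. The PGM of [14] uses the proximal parameter $\tau=2\gamma\|A\|$. Define

$$M:=\gamma\|A\|I-A\succ0,\qquad\Lambda:=(\gamma+1)\|A\|\ge\|M\|,\qquad\chi:=\frac{\Lambda}{\lambda_1(M)}\le\frac{\gamma+1}{\gamma-1}.$$

For sparse PCA, $A\preceq0$ and so $\chi\le2$. Since the iterates have unit norm, one step of that PGM maps $x$ to a point of

$$\mathcal P(x):=\mathop{\arg\max}_{y\in\mathcal S}\big\{2\langle Mx,y\rangle-\nu\|y\|_0\big\},$$

which can be found by sorting [14, Proposition 4.1]. We call $x^{k+1}\in\mathcal P(x^k)$ the *plain PGM*. By [14, Lemma 4.3], every $y\in\mathcal P(x)$ satisfies

$$\mathrm{dist}(0,\partial\Phi_\nu(y))\le2\Lambda\|y-x\|.\tag{6}$$

**Example 4.1** Let $p=2$, $\nu=0.1$, $\overline x=(1,1)/\sqrt2$ and $A=-(1-\alpha)I-\alpha\overline x\,\overline x^{\mathbb T}$ with $\alpha\in(0,1)$. Then $\|A\|=1$, and $\overline x$ is a strict local minimizer with gap $\alpha$.

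Suppose that $\angle(x,\overline x)\le\pi/12$. The entries of $Mx/\|Mx\|$ then lie in $(0,\sqrt3/2]$, and $2\|Mx\|(1-\sqrt3/2)>\nu$. Hence $\mathcal P(x)=\{Mx/\|Mx\|\}$. Started at the angle $\pi/12$, the plain PGM satisfies

$$\tan\angle(x^k,\overline x)=\Big(1-\frac{\alpha}{\gamma+1}\Big)^k\tan\frac{\pi}{12}.$$

The rate tends to $1$ as $\alpha\downarrow0$. For $k\le1/\alpha$, the tangent is at least half its initial value, so the step length is at least a constant times $\alpha/(\gamma+1)$. For fixed $\gamma$, the plain PGM can thus need order $1/\epsilon$ iterations to produce a step of length at most $\epsilon$.

When convergence is slow, two consecutive iterates span a plane on which the quadratic is nearly constant along the sphere. Theorem 3.1 suggests searching for a sparser point there. For $B\succ0$ in $\mathbb S^m$ and $V\in\mathbb R^{m\times2}$ of rank two, define the Nyström approximation

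$$B_V:=BV(V^{\mathbb T}BV)^{-1}V^{\mathbb T}B.$$

It equals $B^{1/2}PB^{1/2}$, where $P$ is the orthogonal projector onto the range of $B^{1/2}V$. Hence $B_V$ depends only on the range of $V$, agrees with $B$ on that range, and satisfies $0\preceq B_V\preceq B$.

---

**Algorithm 1** PGM with rank-two pruning for (1)

**Initialization:** Choose $\gamma>1$ and $x^0\in\mathcal S$.

**for** $k=0,1,2,\dots$ **do**

1. Compute $y^k\in\mathcal P(x^k)$ and set $x^{k+1}=y^k$.
2. If $y^k\ne x^k$ and both have the same support $J$, set $B=M_{JJ}$ and $V=[x^k_J\ \ y^k_J]$, and compute
$$z^k\in\mathop{\arg\min}_{z\in\mathcal S^{|J|}}\big\{-z^{\mathbb T}B_Vz+\nu\|z\|_0\big\}.\tag{7}$$
If moreover $\|z^k\|_0<|J|$, *prune*: replace $x^{k+1}$ by $z^k$, extended by zeros outside $J$.

**end for**

---

**Remark 4.1** Problem (7) can be solved exactly by an angular sweep, as in the low-rank sparse PCA methods of [1, 10]. Write $B_V=[\langle a_i,a_j\rangle]$ with $a_i\in\mathbb R^2$. We must maximize $\sum_{i\in T}(\langle a_i,u\rangle^2-\nu)$ over $u\in\mathcal S^2$ and $T\ne\emptyset$. Some optimal $T$ is a singleton or has the form $\{i\mid\langle a_i,u\rangle^2>\nu\}$. As $u$ traverses a half circle, each index changes status at most twice. Sorting these events and updating the $2\times2$ matrix $\sum_{i\in T}a_ia_i^{\mathbb T}$ takes $O(|J|\log|J|)$ operations. The product $My^k$ needed for $B_V$ is reused in the next iteration unless pruning occurs.

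The first part of the next lemma is the descent estimate of [14, Lemma 4.2], written in terms of $M$.

**Lemma 4.1** *Let $x\in\mathcal S$, $y\in\mathcal P(x)$ and $J=\mathrm{supp}(y)$. Then*

*(i) $\Phi_\nu(y)\le\Phi_\nu(x)-\lambda_1(M)\|y-x\|^2$;*

*(ii) $y_J=(Mx)_J/\|(Mx)_J\|$, and $y_i^2\ge\min\{1,\frac{\nu}{2\Lambda}\}$ for all $i\in J$.*

**Proof:** On $\mathcal S$ we have $\Phi_\nu(x)=\gamma\|A\|-x^{\mathbb T}Mx+\nu\|x\|_0$. Part (i) follows by comparing $y$ with $x$ in the definition of $\mathcal P(x)$ and using

$$y^{\mathbb T}My=2\langle Mx,y\rangle-x^{\mathbb T}Mx+(y-x)^{\mathbb T}M(y-x).$$

For (ii), let $w=Mx\ne0$. If $w_J=0$, some signed coordinate vector would be better than $y$. So $w_J\ne0$, and $y_J=w_J/\|w_J\|$ by the Cauchy-Schwarz inequality. If $|J|=1$, then $y_i^2=1$. Otherwise, comparison with the normalized restriction of $w$ to $J\setminus\{i\}$ gives

$$\nu\le2\|w_J\|\Big(1-\sqrt{1-y_i^2}\Big)\le2\Lambda y_i^2.\qquad\square$$

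In Step 2, part (ii) gives $\langle x^k,y^k\rangle>0$, so $V$ has rank two and the algorithm is well defined. Set

$$\varrho_m:=1-\frac{\Gamma(m,\Lambda)}{\Lambda}=1-\max\Big\{\frac{2\nu}{\Lambda},\ c_*\Big(\frac{\nu m}{\Lambda}\Big)^{3/2}\Big\}.$$

**Lemma 4.2** *Algorithm 1 satisfies $\Phi_\nu(x^{k+1})\le\Phi_\nu(y^k)$ for all $k$. If (7) is solved and no pruning occurs, then the nonzero eigenvalues $\theta_1\ge\theta_2$ of $B_V$ satisfy $\theta_2/\theta_1\le\varrho_{|J|}$.*

**Proof:** The first claim follows from $B_V\preceq B$, $B_Vy^k_J=By^k_J$ and the optimality of $z^k$. If no pruning occurs, $z^k$ has full support, so $-B_V$ is $\nu$-stable by Lemma 2.1(i). Its gap is $\theta_1-\theta_2$ and its spread is at most $\theta_1\le\Lambda$. Theorem 3.1 gives $\theta_1-\theta_2\ge\Gamma(|J|,\Lambda)$, and we divide by $\theta_1$. □

**Theorem 4.1** *Let $\{x^k\}$ be generated by Algorithm 1 from any $x^0\in\mathcal S$.*

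*(i) The sequence converges to a critical point $x^*$ of $\Phi_\nu$, and there is $k_0$ such that $\mathrm{supp}(x^k)=\mathrm{supp}(x^*)$ for all $k\ge k_0$.*

*(ii) Let $m=\|x^*\|_0$. Either $x^k=x^*$ for all $k\ge k_0$, or $\varrho_m\in(0,1)$ and*

$$\tan\angle(x^{k+1},x^*)\le\varrho_m\tan\angle(x^k,x^*)\qquad\forall k\ge k_0.$$

*The plain PGM also satisfies (i), and it satisfies (ii) whenever $x^*$ is a global minimizer.*

**Proof:** **(i)** For either method, Lemmas 4.1(i) and 4.2 give $\|y^k-x^k\|\to0$. By Lemma 4.1(ii), for all large $k$,

$$\mathrm{supp}(x^{k+1})\subseteq\mathrm{supp}(y^k)\subseteq\mathrm{supp}(x^k).$$

So the support equals a fixed set $J$ from some index $k_0$ on. No pruning occurs from then on, and $x^{k+1}_J=Bx^k_J/\|Bx^k_J\|$ with $B=M_{JJ}$.

Write $x^{k_0}_J=\sum_{j=1}^rt_jw_j$, where $t_j>0$ and the $w_j$ are unit eigenvectors of $B$ with eigenvalues $\mu_1>\dots>\mu_r>0$. Then $x^k_J$ is a positive multiple of $\sum_jt_j\mu_j^{k-k_0}w_j$, so it converges to $x_J^*=w_1$. This vector has no zero entry by Lemma 4.1(ii), and $x^*$ is critical by (4).

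**(ii)** If $r=1$, the sequence is constant from $k_0$ on. Let $r\ge2$. The expansion above shows that each step multiplies the tangent by at most $\mu_2/\mu_1$. It remains to prove $\mu_2/\mu_1\le\varrho_m$.

**Case 1: Algorithm 1.** Problem (7) is solved for every $k\ge k_0$, since $x^k_J$ is not an eigenvector. The range of $V$ is spanned by $x^k_J$ and $(\mu_1I-B)x^k_J$. After normalization, these vectors converge to $w_1$ and $w_2$. Hence $B_V\to\mu_1w_1w_1^{\mathbb T}+\mu_2w_2w_2^{\mathbb T}$, and Lemma 4.2 gives the bound in the limit.

**Case 2: the plain PGM with $x^*$ globally optimal.** By Lemma 2.1(i), $-B$ is $\nu$-stable and $\mu_1$ is the largest eigenvalue of $B$. Theorem 3.1 gives $\mu_1-\mu_2\ge\mathrm{gap}(-B)\ge\Gamma(m,\Lambda)$, and we divide by $\mu_1\le\Lambda$. □

Theorem 4.1 does not bound $k_0$. To obtain a bound that counts all iterations, we show that a long run on one support must produce either a short step or a definite decrease of $\Phi_\nu$. The moment identities in the proof are those behind Rutishauser's quotient-difference algorithm [12].

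**Lemma 4.3** *Let $\nu\le\|A\|$ and $\epsilon\in(0,1/2]$. Set $\eta=\frac{\nu}{3\Lambda}$, $N=\lceil\eta^{-1}\log(2/\epsilon)\rceil$ and $n=3N+1$. Suppose that the iterates $x^l,\dots,x^{l+n}$ of Algorithm 1 have the same support and that $\|y^k-x^k\|>\epsilon$ for $l\le k<l+n$. Then*

$$\Phi_\nu(x^l)-\Phi_\nu(x^{l+n})\ge\frac{\nu}{3\chi}.$$

**Proof:** Relabel so that $l=0$. Let $J$ be the common support, $B=M_{JJ}$ and $z=x^0_J$. In each of the $n$ iterations, (7) is solved and no pruning occurs. Thus $x^k_J=B^kz/\|B^kz\|$ for $k\le n$. Define

$$h_j=z^{\mathbb T}B^jz,\quad D_j=h_jh_{j+2}-h_{j+1}^2,\quad r_j=\frac{h_{j+1}}{h_j},\quad\pi_j=\frac{D_{j+1}}{D_j}.$$

Write $h_j=\sum_ib_i\mu_i^j$, where the $\mu_i>0$ are the eigenvalues of $B$ and $b_i\ge0$. Then $D_j=\sum_{i<i'}b_ib_{i'}(\mu_i-\mu_{i'})^2(\mu_i\mu_{i'})^j$, which is positive because $z$ is not an eigenvector. By the Cauchy-Schwarz inequality, $\{r_j\}$ and $\{\pi_j\}$ are nondecreasing.

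We have $\Phi_\nu(x^0)-\Phi_\nu(x^n)=r_{2n}-r_0$ and $r_0\ge\Lambda/\chi$. So it suffices to prove $r_{2n}>e^\eta r_0$. Suppose not. Dividing $B$ by $r_0$ changes neither the vectors $x^k$ nor the eigenvalue ratios of $B_V$, so we may assume $1\le r_j\le e^\eta$ for $j\le2n$.

For $k<n$, let $s_k=\sin\angle(x^k,x^{k+1})$. The angle is acute, so $e^{-N\eta}\le\epsilon/2\le s_k\le1$. Since $s_k^2=D_{2k}/(h_{2k}h_{2k+2})$,

$$\prod_{j=2k}^{2k+2N-1}\pi_j=\frac{s_{k+N}^2}{s_k^2}\prod_{j=2k}^{2k+2N-1}r_jr_{j+2}\in\big[e^{-2N\eta},e^{6N\eta}\big]\qquad\text{for }k\in\{0,2N\}.$$

By monotonicity, $e^{-\eta}\le\pi_j\le e^{3\eta}$ for $2N\le j\le4N$. This range contains $N$ odd indices, so one of them, say $j=2k+1$, satisfies

$$r_{j+1}-r_j\le(e^\eta-1)/N\le\eta(e^\eta-1).$$

Let $\theta_1\ge\theta_2$ be the nonzero eigenvalues of $B_V$ at this iteration $k$. They are the eigenvalues of $(V^{\mathbb T}BV)^{-1}V^{\mathbb T}B^2V$. Using the basis $B^kz,B^{k+1}z$ of the range of $V$, we obtain

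$$\det\begin{pmatrix}h_{j+1}-th_j&h_{j+2}-th_{j+1}\\h_{j+2}-th_{j+1}&h_{j+3}-th_{j+2}\end{pmatrix}=D_j(t-\theta_1)(t-\theta_2).$$

Taking $t=0$ gives $\theta_1\theta_2=\pi_j$, and taking $t=r_j$ gives $(\theta_1-r_j)(r_j-\theta_2)=r_j(r_{j+1}-r_j)$. Since $\eta\le1/6$, it follows that

$$\begin{aligned}\frac{\theta_1+\theta_2}{\sqrt{\theta_1\theta_2}}&=\frac{r_{j+1}-r_j}{\sqrt{\pi_j}}+\frac{r_j}{\sqrt{\pi_j}}+\frac{\sqrt{\pi_j}}{r_j}\\&\le\eta(e^\eta-1)e^{\eta/2}+2\cosh\frac{3\eta}2\le2+5\eta^2.\end{aligned}$$

However, Lemma 4.2 gives $\theta_2/\theta_1\le1-6\eta\le e^{-6\eta}$. The left-hand side is therefore at least $2\cosh3\eta\ge2+9\eta^2$, a contradiction. □

**Theorem 4.2** *Let $0<\nu\le\|A\|$ and $\epsilon\in(0,1/2]$. For every $x^0\in\mathcal S$, Algorithm 1 reaches an index*

$$k\le264\,\chi\Big(\frac\Lambda\nu\Big)^2\log\frac2\epsilon$$

*with $\|y^k-x^k\|\le\epsilon$, and hence with $\mathrm{dist}(0,\partial\Phi_\nu(y^k))\le2\Lambda\epsilon$.*

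**Proof:** Lemma 4.1(ii) gives $\|x^1\|_0\le\|y^0\|_0\le2\Lambda/\nu$. Hence $\Phi_\nu(x^1)-\min\Phi_\nu\le2\|A\|+2\Lambda\le3\Lambda$, and Lemmas 4.1(i) and 4.2 give $\sum_{k\ge1}\|y^k-x^k\|^2\le3\chi$.

Each index that enters the support at an iteration $k\ge1$ contributes at least $\nu/(2\Lambda)$ to this sum. So indices enter at most $6\chi\Lambda/\nu$ times in total, and they leave at most $(6\chi+2)\Lambda/\nu$ times. The support therefore changes in at most $14\chi\Lambda/\nu$ iterations $k\ge1$.

Split these iterations $k\ge1$ into consecutive blocks of length $n$, with $n$ as in Lemma 4.3. A block in which $\|y^k-x^k\|>\epsilon$ throughout either contains a change of support or lowers $\Phi_\nu$ by at least $\nu/(3\chi)$. There are at most $(14+9)\chi\Lambda/\nu$ such blocks. The desired index is thus at most $24\chi(\Lambda/\nu)n$, and $n\le11(\Lambda/\nu)\log(2/\epsilon)$. The last assertion follows from (6). □

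## 5 Conclusions

For global minimizers of (1) with at least two nonzero entries, we have determined the smallest possible eigengap up to an absolute factor, and found the best constants in the bound (2). At these points the KL inequality of [14] holds with constants that depend only on $\nu$, the support size and the spread of $A$. Applied to a rank-two model, the same bound gives a PGM whose eventual linear rate and iteration count need no eigengap assumption. As with the plain PGM, its limit is a critical point and need not be globally optimal. We do not know whether the factor $(\Lambda/\nu)^2$ in Theorem 4.2 is necessary.

## References

[1] M. Asteris, D. S. Papailiopoulos and G. N. Karystinos, *The sparse principal component of a constant-rank matrix*, IEEE Transactions on Information Theory, 60(2014): 2281-2290.

[2] G. Blekherman, S. S. Dey, K. Shu and S. Sun, *Hyperbolic relaxation of k-locally positive semidefinite matrices*, SIAM Journal on Optimization, 32(2022): 470-490.

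[3] Y. P. Chen, S. H. Pan and A. Qi, *Explicit KL exponents for PLQ functions on the sphere*, arXiv:2611.32392.

[4] A. d'Aspremont, F. Bach and L. El Ghaoui, *Optimal solutions for sparse principal component analysis*, Journal of Machine Learning Research, 9(2008): 1269-1294.

[5] M. Fickus and D. G. Mixon, *Numerically erasure-robust frames*, Linear Algebra and its Applications, 437(2012): 1394-1407.

[6] M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre, *Generalized power method for sparse principal component analysis*, Journal of Machine Learning Research, 11(2010): 517-553.

[7] G. Y. Li and T. K. Pong, *Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Foundations of Computational Mathematics, 18(2018): 1199-1232.

[8] H. K. Liu, A. M.-C. So and W. J. Wu, *Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods*, Mathematical Programming, 178(2019): 215-262.

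[9] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[10] D. S. Papailiopoulos, A. G. Dimakis and S. Korokythakis, *Sparse PCA through low-rank approximations*, arXiv:1303.0551.

[11] M. Ravichandran, *Principal submatrices, restricted invertibility and a quantitative Gauss-Lucas theorem*, arXiv:1609.04187.

[12] H. Rutishauser, *Der Quotienten-Differenzen-Algorithmus*, Zeitschrift für angewandte Mathematik und Physik, 5(1954): 233-251.

[13] O. Shams Solari, *Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates*, arXiv:2610.25721.

[14] Y. Q. Wu, S. H. Pan and S. J. Bi, *A globally and linearly convergent PGM for zero-norm regularized quadratic optimization with sphere constraint*, arXiv:1811.04371, version of November 11, 2018.

[15] Y. Q. Wu, S. H. Pan and S. J. Bi, *Kurdyka-Łojasiewicz property of zero-norm composite functions*, Journal of Optimization Theory and Applications, 188(2021): 94-112.

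[16] X. T. Yuan and T. Zhang, *Truncated power method for sparse eigenvalue problems*, Journal of Machine Learning Research, 14(2013): 899-925.

## Appendix A

This appendix supplies the two lemmas used to average (5) over directions. Averaging with the uniform measure is used in [5, Section 3] to limit the robustness of frames to erasures. The parametrization used here is the classical one from Jacobi's treatment of Poncelet's closure theorem. Write $q_\omega(\theta)=\omega\cos^2\theta+(1-\omega)\sin^2\theta$.

**Lemma 1** *The function $F$ in (3) attains its minimum over $[1/2,1]$ at some $\omega_*\in(1/2,1)$. Moreover, $F(\omega_*)<1$ and*

$$\int_0^{\pi/2}\cos^2\theta\,(\cos^2\theta-\sin^2\theta)\,q_{\omega_*}(\theta)^{-3/2}d\theta=0.\tag{8}$$

**Proof:** By dominated convergence, $F$ is continuous on $[1/2,1]$, and $F(1)=1$. For $\omega<1$,

$$2F'(\omega)=\int_0^{\pi/2}\cos^2\theta\sin^2\theta\,q_\omega^{-3/2}d\theta-\int_0^{\pi/2}\cos^4\theta\,q_\omega^{-3/2}d\theta.$$

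At $\omega=1/2$ the function $q_\omega$ is constant, and so $F'(1/2)<0$. As $\omega\uparrow1$, the second integral stays bounded, while the first tends to $+\infty$ by Fatou's lemma. Hence neither endpoint is a minimizer, and (8) is the equation $F'(\omega_*)=0$. □

**Lemma 2** *Let $\beta\in(0,1)$, and let the Jacobi functions have squared modulus $\alpha=1-\beta$ and quarter period $K$. Put $u(t)=(\mathrm{sn}\,t,\mathrm{cn}\,t)$.*

*(i) For every $h\in(0,K)$ and $a=(\xi_1,\xi_2)\in\mathbb R^2$, there is $t_0\in\mathbb R$ such that*

$$\int_{t_0-h}^{t_0+h}\langle a,u(t)\rangle^2dt=2\int_0^h\big(\xi_1^2\,\mathrm{sn}^2t+\beta\xi_2^2\,\mathrm{sd}^2t\big)dt.$$

*(ii) $\mathrm{sn}^2t+\beta\,\mathrm{sd}^2t\le(1+\beta)t^2$ for all $t\ge0$.*

**Proof:** **(i)** For an arbitrary $t_0$, write $s,c,d$ for the values of $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ at $t_0$, and $S,C,D$ for their values at $h$. Put $R=1-\alpha s^2S^2=D^2s^2+c^2$ and $Z(t)=\int_0^t\mathrm{sn}^2$. The addition formulas [9, §22.8 and §22.16(ii)] read

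$$\mathrm{sn}(t_0\pm h)=\frac{sCD\pm Scd}{R},\qquad\mathrm{dn}(t_0\pm h)=\frac{dD\mp\alpha scSC}{R},$$

$$Z(t_0\pm h)=Z(t_0)\pm Z(h)\pm sS\,\mathrm{sn}(t_0\pm h).$$

Let $X=\int_{t_0-h}^{t_0+h}u(t)u(t)^{\mathbb T}dt$. These formulas and $\mathrm{dn}'=-\alpha\,\mathrm{sn}\,\mathrm{cn}$ give

$$X_{11}=2Z(h)+\frac{2s^2SCD}{R},\qquad X_{12}=\frac{2scSC}{R},$$

$$X_{22}=2h-X_{11}=2\int_0^h\mathrm{cn}^2t\,dt-\frac{2SC}{D}+\frac{2c^2SC}{DR}.$$

Differentiation shows that $(\mathrm{sn}\,\mathrm{cn}/\mathrm{dn})'=\mathrm{cn}^2-\beta\,\mathrm{sd}^2$. Consequently,

$$X=2\,\mathrm{diag}\Big(\int_0^h\mathrm{sn}^2t\,dt,\ \beta\int_0^h\mathrm{sd}^2t\,dt\Big)+\frac{2SC}{DR}\,v(t_0)v(t_0)^{\mathbb T},$$

where $v(t_0)=(D\,\mathrm{sn}\,t_0,\mathrm{cn}\,t_0)$. Since $v$ is continuous and $v(t_0+2K)=-v(t_0)$, we can choose $t_0$ with $\langle a,v(t_0)\rangle=0$. Then $a^{\mathbb T}Xa$ has the stated value.

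**(ii)** The curve $t\mapsto(\mathrm{sn}\,t,\sqrt\beta\,\mathrm{sd}\,t)$ starts at the origin. Let $y=\mathrm{dn}^2t\in[\beta,1]$, and note that $\mathrm{cn}^2t\le y$. The squared speed of the curve is

$$\mathrm{cn}^2t\,\Big(y+\frac\beta{y^2}\Big)\le y^2+\frac\beta y\le\max\{\beta^2+1,\,1+\beta\}=1+\beta,$$

where the second inequality uses convexity in $y$. The claim follows. □

## Appendix B

This appendix constructs the nearly extremal matrices used in Theorem 3.2. They are negated Gram matrices of points on an ellipse.

**Proposition 1** *For every $\zeta>1$ there exist $m_0\ge3$, $\sigma_0\in(0,1)$ and $C_0>0$ with the following property. If $m\ge m_0$ and $0<\sigma:=\nu m\le\sigma_0$, then some $\nu$-stable $H\in\mathbb S^m$ has $\mathrm{spr}(H)=1$ and*

$$\mathrm{gap}(H)=\zeta^7c_*\sigma^{3/2}+C_0\nu.$$

**Proof:** **Step 1: choice of the points.** Write $q=q_{\omega_*}$. For $|\theta|\le\pi/2$, define

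$$b(\theta):=\frac{(\cos\theta,\sin\theta)}{\sqrt{q(\theta)}},\qquad\rho_*(\theta):=\frac{\cos^2\theta}{2F(\omega_*)\sqrt{q(\theta)}}.$$

Then $\rho_*$ is an even probability density and $\omega_*b_1^2+(1-\omega_*)b_2^2=1$. By (8), $\int b_1^2\rho_*=\int b_2^2\rho_*$, so both integrals equal $1$.

Multiply $\rho_*$ by a suitable even cutoff and renormalize. This gives $\phi_0<\pi/2$ and an even continuous probability density $\rho$, positive exactly on $(-\phi_0,\phi_0)$, with

$$\rho\le\zeta\rho_*\qquad\text{and}\qquad\zeta^{-1}<\int b_j^2\rho<\zeta\quad(j=1,2).$$

Let $\theta_i$ be the quantile of $\rho$ at level $(i-\frac12)/m$, for $i\in[m]$. By symmetry and convergence of Riemann sums, there is $m_0\ge3$ such that for $m\ge m_0$,

$$\frac1m\sum_{i=1}^mb(\theta_i)b(\theta_i)^{\mathbb T}=\mathrm{diag}(r_1,r_2)\quad\text{with }r_1,r_2\in[\zeta^{-1},\zeta].\tag{9}$$

Consecutive quantiles enclose mass $1/m$. So any interval $U$ contains at most $1+m\int_U\rho$ of the points $\theta_i$.

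**Step 2: a uniform estimate.** Fix $\phi_1\in(\phi_0,\pi/2)$. We claim that, for all $\sigma$ below a threshold independent of $m$,

$$W(v):=\frac1m\sum_{i=1}^m\big(\zeta^2\sigma-\langle b(\theta_i),v\rangle^2\big)_+\le g_0v_2^2\qquad\forall v\in\mathcal S^2,\tag{10}$$

where $g_0:=\zeta^6c_*\sigma^{3/2}+\zeta^2\nu/\cos^2\phi_1$.

Up to sign, $v=(-\sin\theta,\cos\theta)$ with $|\theta|\le\pi/2$, and then $\langle b(\theta_i),v\rangle^2=\sin^2(\theta_i-\theta)/q(\theta_i)$. We have $q\le1$ and $|\theta_i-\theta|\le\phi_0+\pi/2$. Hence, once $\zeta\sqrt\sigma<\cos\phi_0$, a nonzero term in $W(v)$ requires $|\theta_i-\theta|\le\arcsin(\zeta\sqrt\sigma)$. In particular, for small $\sigma$ we have $W(v)=0$ whenever $|\theta|>\phi_1$.

Now let $|\theta|\le\phi_1$. The functions $q$ and $\rho_*$ are uniformly continuous and bounded away from zero near $[-\phi_1,\phi_1]$. So for small $\sigma$, uniformly in $\theta$ and $m$, the $i$th summand in (10) is at most $\psi(\theta_i)$, where

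$$\psi(t):=\Big(\zeta^2\sigma-\frac{(t-\theta)^2}{\zeta^2q(\theta)}\Big)_+.$$

For the same reason, $\rho\le\zeta^2\rho_*(\theta)$ on the support of $\psi$. We have $\max\psi=\zeta^2\sigma$ and $\int\psi=\frac43\zeta^4\sigma^{3/2}\sqrt{q(\theta)}$. The superlevel sets of $\psi$ are intervals. Integrating the counting bound of Step 1 over the levels gives

$$W(v)\le\frac{\zeta^2\sigma}{m}+\int\psi\rho\le\zeta^2\nu+\zeta^6c_*\sigma^{3/2}\cos^2\theta.$$

Since $v_2^2=\cos^2\theta\ge\cos^2\phi_1$, this proves (10).

**Step 3: normalization.** Set $C_0=\zeta^3/\cos^2\phi_1$ and $g=\zeta g_0=\zeta^7c_*\sigma^{3/2}+C_0\nu$. As $\nu\le\sigma$, we can choose $\sigma_0<1$ so that (10) and $1-g\ge\zeta^{-1}$ hold for all $\sigma\le\sigma_0$. Define

$$Q=\mathrm{diag}\Big(\frac1{\sqrt{r_1}},\sqrt{\frac{1-g}{r_2}}\Big),\qquad a_i=\frac{Qb(\theta_i)}{\sqrt m}.$$

By (9), $\sum_ia_ia_i^{\mathbb T}=\mathrm{diag}(1,1-g)$. For $u\in\mathcal S^2$ we have $\|Qu\|^2\ge\zeta^{-2}$. Applying (10) with $v=Qu/\|Qu\|$, we obtain

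$$\sum_{i=1}^m\big(\nu-\langle a_i,u\rangle^2\big)_+\le\|Qu\|^2W(v)\le g_0\frac{1-g}{r_2}u_2^2\le g\,u_2^2.$$

By Lemma 3.2, $H=-[\langle a_i,a_j\rangle]$ is $\nu$-stable. Its eigenvalues are $-1,-(1-g),0,\dots,0$, so it has spread $1$ and gap $g$. □
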